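# Optimal Piecewise Linear Approximation on Partitioned Keys: Nearly Tight Trade-offs Between Rounds and Extra Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned indexes are built in parallel by splitting $n$ sorted keys into $t$ consecutive chunks and fitting an optimal error-bounded piecewise linear approximation ($\epsilon$-PLA) to each. Qin et al. showed that this adds at most $t-1$ segments. We determine, nearly tightly, how far communication between the workers can improve this bound on worst-case inputs with $O(\log n)$-bit keys and at least $24\epsilon$ keys per chunk.

Suppose every worker broadcasts $B$ bits in each of $r$ rounds. For every $\delta>0$, once the chunk size is a sufficiently large polynomial in $rB$, every randomized protocol adds $\Omega(\lfloor t/(Cr(rB)^{\delta})\rfloor)$ segments, where $C$ depends only on $\delta$. A deterministic protocol with $O(\log n)$-bit messages adds $O(t\log n/r)$. In particular, exact optimality needs $t^{1-\gamma}$ rounds, for any fixed $\gamma>0$, when messages are polynomial in $t$ and chunks are a sufficiently larger polynomial. With constantly many rounds, even broadcasting an inverse-polylogarithmic fraction of every chunk improves $t-1$ by at most a polylogarithmic factor, once $t$ is at least polylogarithmic. The main tool is an almost linear round lower bound for chasing *monotone* pointers over a domain of polynomial size.

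## I. Introduction

A learned index [2] predicts the rank of a key and corrects the prediction by a local search. In the PGM-Index [3] and the FITing-Tree [4], the predictor is an $\epsilon$-PLA, so the number of segments determines the size of the index. A left-to-right scan finds the minimum number of segments in linear time [5].

Large indexes are built in parallel. Each of $t$ workers receives $s=n/t$ consecutive keys and fits them separately. Qin et al. [1, Sec. V-A] pointed out that this sacrifices optimality, and proved that it costs at most $t-1$ extra segments. Their workers never communicate, which raises the following question.

***How many of the $t-1$ extra segments can the workers remove by exchanging messages?***

One remedy is to form groups and run the serial scan inside each group. With $r$ rounds this leaves about $t/r$ extra segments, up to a logarithmic factor.

There is reason to hope for much more. Each chunk maps the position at which the scan enters it to the position at which the scan leaves. This map is *monotone*, because a segment that starts later cannot end earlier. Monotone maps can be binary searched and summarized by quantiles, and their trajectories tend to merge. The standard hard instances for pointer chasing either are not monotone or need a domain exponential in the number of rounds.

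We show that grouping is nevertheless essentially the best possible when chunks are polynomially larger than the communication. Table I summarizes the results.

**Table I.** Extra segments with $t$ workers and $s$ keys per worker. The lower bounds are worst-case and assume $s\ge24\epsilon$ and keys of $w\ge6\log_2n$ bits.

| Work | Communication per worker | Extra segments | Further conditions |
|---|---|---|---|
| Qin et al. [1] | none | at most $t-1$ | none |
| Theorem 1 | $r$ rounds of $B$ bits | $\Omega\big(t/(r(rB)^\delta)\big)$ | fixed $\delta>0$, $s\ge(2rB)^{C}$, $t\ge Cr(rB)^\delta$, where $C=C(\delta)$ |
| Theorem 2 | $r=O(1)$ rounds of $c_r\,s/\log^{2r+4}s$ bits | $\Omega(t/\log^{r+1}s)$ | $t\ge c_r^{-1}\log^{r+1}s$, where $c_r>0$ is small |
| Theorem 3 | $r$ rounds of $O(w)$ bits | $O(tw/r)$ | none |

Our contributions are as follows.

**C1:** We prove an almost linear round lower bound for composing monotone maps on a domain of polynomial size. The position of the pointer serves as a stack of bits, and space is recovered by recomputing a bit in order to erase it.

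**C2:** We encode any sequence of monotone maps on $[N]$ as a set of integer keys, with one map per chunk and $O(N+\epsilon)$ keys per chunk, for every integer $\epsilon\ge1$.

**C3:** We combine C1 and C2 to bound the number of extra segments from below, and we give a nearly matching protocol.

Section II defines the model. Section III proves the lower bounds and Section IV gives the protocol. Section V discusses related work, and Section VI concludes.

## II. Preliminaries

Table II lists the main symbols, all of which denote positive integers. We write $[N]=\{1,\dots,N\}$.

**Table II.** Notation.

| Symbol | Meaning |
|---|---|
| $n,\ w,\ \epsilon$ | number of keys, bits per key, error bound |
| $t,\ s$ | number of workers and chunk size, with $n=ts$ |
| $r,\ B$ | number of rounds, bits per worker per round |
| $T,\ N$ | number of monotone maps, size of their domain |

### A. Error-bounded Piecewise Linear Approximation

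**Definition 1 ($\epsilon$-PLA).** Let $0\le k_1<\dots<k_n<2^w$ be integer keys. A *segment* consists of a start point and an affine function. An *$\epsilon$-PLA* is a collection of segments with distinct start points, the smallest at most $k_1$, such that $|\ell(k_i)-i|\le\epsilon$ for every $i$. Here $\ell$ is the function of the segment with the largest start point not exceeding $k_i$. The minimum number of segments is denoted by $\mathrm{OPT}$.

A *run* is an interval of ranks. It is *feasible* if one affine function predicts all its ranks within $\epsilon$. Subruns of feasible runs are feasible. Hence the *serial scan*, which repeatedly takes the longest feasible run, produces $\mathrm{OPT}$ segments.

We will exchange the two axes. An increasing affine function $G$ *fits* a run $I$ if

$$G(i)\le k_i\le G(i+2\epsilon)\qquad\text{for all }i\in I. \tag{1}$$

If $G$ fits $I$, then $\ell=G^{-1}-\epsilon$ shows that $I$ is feasible. Conversely, suppose $I$ is feasible with function $\ell$ and $|I|\ge2\epsilon+2$. Then $\ell$ rises by at least $1$ from the first key of $I$ to the last. So $\ell$ is increasing, and $G=(\ell+\epsilon)^{-1}$ fits $I$.

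### B. Construction on Partitioned Keys

**Definition 2 (Protocol and Excess).** Worker $j\in[t]$ holds *chunk* $j$, the keys of ranks $(j-1)s+1,\dots,js$. An *$(r,B)$-protocol* has $r$ rounds. In each round all workers simultaneously write $B$ bits on a public board. A message may depend on the worker's chunk, on earlier rounds and on public randomness. At the end, each worker outputs a list of segments.

The *excess* of the protocol is the least $E$ such that, on every input, with probability at least $2/3$ the lists together form an $\epsilon$-PLA with at most $\mathrm{OPT}+E$ segments. A protocol of excess $0$ is *exact*.

Local computation is unrestricted and the output is not charged as communication. Both conventions make lower bounds stronger.

### C. Limitations of Existing Theoretical Results

The bound in [1] is an upper bound for one algorithm, and we know of no earlier lower bound on the excess of communicating workers.

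The closest results concern two-dimensional linear programming, which is the task of fitting a single segment. Assadi, Karpov and Zhang [12] proved that $r$ rounds require $\Omega(n^{1/2r})$ communication for this task. They also showed that $O(\log n)$ rounds suffice with polylogarithmic communication per site. Tree pointer jumping [10] gives monotone instances, but a branching tree of polynomial size has logarithmic depth. Neither source of hardness reaches beyond $O(\log n)$ rounds, whereas Theorem 1 gives $n^{\Omega(1)}$ rounds.

## III. Lower Bound of Extra Segments

The proof has four steps.

① Section III-A introduces *lookup trees* and shows that a combinatorial quantity, the *delay*, bounds the rounds needed to evaluate them.

② Section III-B constructs trees of large delay.

③ Sections III-C and III-D turn a tree into monotone maps, and the maps into keys.

④ Section III-E derives the theorems.

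### A. Lookup Trees and Their Delay

**Definition 3 (Lookup Tree).** A *lookup tree* is an ordered binary tree in which every internal node has two children. We write $P\triangleright Q$ for the tree with left subtree $P$ and right subtree $Q$.

Each node $v$ has an ordered list $\mathrm{Sup}(v)$ of leaves, its *supports*. The root has no supports. A left child inherits the list of its parent. A right child inherits that list, followed by the rightmost leaf of its left sibling.

Each leaf $u$ holds a table $X_u:\{0,1\}^{|\mathrm{Sup}(u)|}\to\{0,1\}$. For an address $a\in\{0,1\}^{|\mathrm{Sup}(v)|}$, define

$$\mathrm{val}(v,a)=\begin{cases}X_v(a)&\text{if $v$ is a leaf},\\ \mathrm{val}\big(v'',\,a\,\Vert\,\mathrm{val}(v',a)\big)&\text{if $v$ has children $v',v''$},\end{cases}$$

where $\Vert$ is concatenation. The *value* of the tree is the value of the root at the empty address.

The evaluation visits each leaf once, from left to right. At leaf $u$ it reads the bit $b_u=X_u(A_u)$ at the address $A_u=(b_{u'})_{u'\in\mathrm{Sup}(u)}$. All supports of $u$ lie to its left. The value of the tree is the bit read at the rightmost leaf.

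Two parameters will measure the cost of simulating a tree by monotone maps. A leaf has $\mathrm{len}=1$ and $\mathrm{wid}=2$, and

$$\mathrm{len}(P\triangleright Q)=2\,\mathrm{len}(P)+\mathrm{len}(Q),\qquad \mathrm{wid}(P\triangleright Q)=\max\{\mathrm{wid}(P)+2,\ 2\,\mathrm{wid}(Q)\}. \tag{2}$$

In particular, $P$ has at most $\mathrm{len}(P)$ leaves.

**Definition 4 (Delay).** Fix an integer $\lambda\ge1$. If a leaf $u$ has fewer than $\lambda$ supports, set $\tau(u)=0$. Otherwise let $\tau(u)$ be one plus the $\lambda$-th largest value of $\tau$ among its supports. For an internal node $v$, let $\tau(v)$ be the value at its rightmost leaf. The *$\lambda$-delay* of the tree is $\tau(\text{root})$.

Let $\chi_v(i)$ count the supports $u'$ of $v$ with $\tau(u')\ge i$. For a leaf $u$ and an integer $\rho\ge1$,

$$\tau(u)\ge\rho\iff\chi_u(\rho-1)\ge\lambda. \tag{3}$$

In the *table game*, the tables are independent and uniformly random, and each leaf is a player who sees only its own table. The players write on a board in simultaneous rounds.

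**Lemma 1 (Delay Forces Rounds).** *Let $\lambda\ge10$, and consider a tree with at most $T$ leaves and $\lambda$-delay at least $R$. Suppose the players follow a deterministic $R$-round protocol, each writing $W$ bits per round, and that*

$$2^\lambda\ge128\,\lambda^2R^2\,T\,W.$$

*Then no function of the final board equals the value of the tree with probability greater than $3/5$.*

*Proof.* Let $\Pi_\rho$ be the board after $\rho$ rounds. The inputs consistent with a board form a product set, so the tables remain independent given $\Pi_\rho$. The conditional law of $X_u$ given $\Pi_\rho$ is determined by $\Pi_{\rho-1}$ and the message of $u$ in round $\rho$.

*Few addresses are exposed.* Put $\eta=1/(2\lambda)$. Call an address $a$ of $u$ *exposed* at time $\rho$ if, given $\Pi_\rho$, one value of $X_u(a)$ has probability greater than $1/2+\eta$. Let $Z_{u,\rho}$ be the set of exposed addresses. By the previous paragraph, it is a function of $\Pi_{\rho-1}$ and $X_u$.

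Given $\Pi_{\rho-1}$, the other players' messages in round $\rho$ are independent of $X_u$. The chain rule therefore gives $I(X_u;\Pi_\rho)\le\rho W$. By Pinsker's inequality, an exposed entry has conditional entropy at most $1-2\eta^2$. Subadditivity of entropy now yields

$$\mathbf E|Z_{u,\rho}|\le\frac{RW}{2\eta^2}=2\lambda^2RW\qquad(\rho\le R). \tag{4}$$

*The true address is rarely exposed.* Let $\mathcal G_\rho$ be the event that $A_u\notin Z_{u,\rho}$ for every leaf $u$ with $\tau(u)\ge\rho$. The event $\mathcal G_0$ always holds.

Fix $\rho\in[R]$ and a leaf $u$ with $\tau(u)\ge\rho$. By (3), there is a set $J$ of $\lambda$ supports of $u$ with $\tau\ge\rho-1$. Let $\mathcal E$ be the event that $A_{u'}\notin Z_{u',\rho-1}$ for all $u'\in J$. Then $\mathcal G_{\rho-1}\subseteq\mathcal E$.

Condition on $\Pi_{\rho-1}$, fix an address $a$ of $u$, and reveal the tables from left to right. On reaching $u'\in J$, the address $A_{u'}$ is known and $X_{u'}$ is independent of the revealed tables. If $A_{u'}\in Z_{u',\rho-1}$, then $\mathcal E$ fails. Otherwise $b_{u'}$ matches its coordinate of $a$ with probability at most $1/2+\eta$. Hence

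$$\Pr[A_u=a,\ \mathcal E\mid\Pi_{\rho-1}]\le(1/2+\eta)^\lambda\le e\,2^{-\lambda}.$$

Given $\Pi_{\rho-1}$, both $A_u$ and $\mathcal E$ depend only on tables to the left of $u$, while $Z_{u,\rho}$ depends only on $X_u$. By independence and (4),

$$\Pr[A_u\in Z_{u,\rho},\ \mathcal G_{\rho-1}]\le e\,2^{-\lambda}\,\mathbf E|Z_{u,\rho}|\le2e\,\lambda^2RW\,2^{-\lambda}.$$

Summing over leaves and rounds, $\mathcal G_R$ fails with probability at most $2e/128<1/20$.

Finally, let $u$ be the rightmost leaf, so that $\tau(u)\ge R$. Given $\Pi_R$, the address $A_u$ is independent of $X_u$. A guess based on $\Pi_R$ is therefore correct with probability at most $\Pr[A_u\in Z_{u,R}]+1/2+\eta\le3/5$. ∎

### B. Trees with Large Delay

The first family is designed for many rounds. Fix $L\ge2$. Let $P_0$ be a leaf, and let

$$P_{d+1}=P_d\triangleright\big(P_d\triangleright(\cdots\triangleright P_d)\big)$$

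with $L$ copies of $P_d$. Each copy passes on a single bit, although a leaf needs $\lambda$ unknown address bits to be delayed at all. A potential function accounts for the bits contributed by different levels.

**Lemma 2 (Almost Linear Delay).** *We have $\mathrm{len}(P_d)=(2L-1)^d$ and $\mathrm{wid}(P_d)=2^{(L-1)d+1}$. For every $\theta\in(0,1)$, the $\lambda$-delay of $P_d$ is at least $\lfloor c_d\rfloor$, where*

$$c_d=\theta^\lambda\big((1-\theta)L\big)^d.$$

*Proof.* The length and width follow from (2), since $\omega+2\le2\omega$ for every width $\omega\ge2$. For a node $v$ and an integer $\rho\ge0$, put

$$\Phi_v(\rho)=\sum_{i=0}^{\rho-1}\theta^{\chi_v(i)}.$$

We prove the following claim by induction on $d$: *if the subtree at $v$ is a copy of $P_d$ and $\Phi_v(\rho)\le c_d$, then $\tau(v)\ge\rho$.* At the root $\Phi_v(\rho)=\rho$, so the claim implies the lemma.

The case $\rho=0$ is trivial. If $d=0$ and $\rho\ge1$, then $\theta^{\chi_v(\rho-1)}\le\theta^\lambda$, and (3) applies.

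Now let the subtree at $v$ be $P_{d+1}$, let $\Phi_v(\rho)\le c_{d+1}$, and let $v_1,\dots,v_L$ be the roots of its copies of $P_d$. The node $v_1$ has the same supports as $v$. The supports of $v_{j+1}$ are those of $v_j$ together with the rightmost leaf of $v_j$. Thus $\Phi_{v_j}(\rho)$ is nonincreasing in $j$.

If $\Phi_{v_L}(\rho)\le c_d$, then $\tau(v)=\tau(v_L)\ge\rho$ by induction. Suppose instead that $\Phi_{v_L}(\rho)>c_d$. For $j<L$, let $\rho_j$ be the largest integer with $\Phi_{v_j}(\rho_j)\le c_d$. Then $\rho_j<\rho$, and $\tau(v_j)\ge\rho_j$ by induction.

Passing from $v_j$ to $v_{j+1}$ therefore multiplies the terms $i=0,\dots,\rho_j$ of $\Phi_{v_j}(\rho)$ by $\theta$, and increases no term. These terms sum to $\Phi_{v_j}(\rho_j+1)>c_d$, so

$$\Phi_{v_{j+1}}(\rho)\le\Phi_{v_j}(\rho)-(1-\theta)c_d.$$

It follows that $\Phi_v(\rho)>c_d+(L-1)(1-\theta)c_d\ge c_{d+1}$, a contradiction. ∎

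The second family keeps the width close to $2^\lambda$. Let $Q_{i,j}$ be a leaf if $i=0$ or $j=0$, and let $Q_{i,j}=Q_{i-1,j}\triangleright Q_{i,j-1}$ otherwise.

**Lemma 3 (Small Width).** *The tree $Q_{R,\lambda}$ has $\lambda$-delay at least $R$, length at most $2^R\binom{R+\lambda}{R}$, and width at most $(2R+2)2^\lambda$.*

*Proof.* The bounds $\mathrm{len}(Q_{i,j})\le2^i\binom{i+j}{i}$ and $\mathrm{wid}(Q_{i,j})\le(2i+2)2^j$ follow from (2) by induction.

We claim that $\tau(v)\ge i$ whenever the subtree at $v$ is $Q_{i,j}$ and either $i=0$ or $\chi_v(i-1)\ge\lambda-j$. This is trivial for $i=0$ and follows from (3) for $j=0$.

Otherwise the left child $v'$ has the same supports as $v$. Since $\chi_v$ is nonincreasing, induction gives $\tau(v')\ge i-1$. The right child $v''$ then has $\chi_{v''}(i-1)\ge\lambda-j+1$, so $\tau(v)=\tau(v'')\ge i$ by induction. The root satisfies the hypothesis with $(i,j)=(R,\lambda)$. ∎

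### C. From Trees to Monotone Maps

Appending a bit to an address preserves lexicographic order. Forgetting the bit $y$ in a pair $(y,z)$ does not, because $(0,1)<(1,0)$. We merge these two states and then recover $z$ by computing $y$ a second time.

**Lemma 4 (Monotone Simulation).** *Let $P$ be a lookup tree with $T=\mathrm{len}(P)$ and $N=\mathrm{wid}(P)$. There are leaves $u_1,\dots,u_T$ and nondecreasing maps $f_1,\dots,f_T:[N]\to[N]$ such that $f_j$ is determined by the table $X_{u_j}$ and, for all tables,*

$$f_T\circ\dots\circ f_1(1)=1+\text{the value of }P.$$

*Proof.* A *chain* is a sequence of nondecreasing maps $S_0\to S_1\to\cdots\to S_m$ between finite totally ordered sets, with $|S_0|=1$ and $S_m=\{0<1\}$. Its *result* is the image of the point of $S_0$.

For each node $v$, address $a$ and bit $\sigma$, we construct a chain $\mathcal C(v,a,\sigma)$ with result $\mathrm{val}(v,a)\oplus\sigma$. Each map will depend on one table. The sets of the chain, and the choice of table for each map, will depend only on $v$.

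At a leaf, one map suffices. At a node with children $v',v''$, use three stages.

1. Apply $\mathcal C(v',a,0)$. Its result is $y=\mathrm{val}(v',a)$.

2. Place $\mathcal C(v'',a\Vert0,\sigma)$ below $\mathcal C(v'',a\Vert1,\sigma)$. That is, order the sets $\{0,1\}\times S_j$ lexicographically and let the first coordinate select the chain. The $j$-th maps of both chains depend on the same table. The state after this stage is $(y,z)$, where $z=\mathrm{val}(v,a)\oplus\sigma$.

3. Add to every set of $\mathcal C(v',a,1)$ a new minimum $\bot$ and a new maximum $\top$, both preserved by its maps. Send $(0,0)$ to $\bot$, send $(1,1)$ to $\top$, and send $(0,1)$ and $(1,0)$ to the initial point of this chain. Apply the chain. Finally send $\bot$ and $0$ to $0$, and send $1$ and $\top$ to $1$.

All these maps are nondecreasing. If $y=z$, the result is $z$. If $y\ne z$, the result is $y\oplus1=z$.

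Compose the two fixed maps of stage 3 with their neighbours. Then the number of maps and the sizes of the sets are bounded as in (2), with equality for the number of maps.

Take the chain of the root with $\sigma=0$, and identify each of its sets with an initial segment of $[N]$. Extend each map to $[N]$ by repeating its last value. ∎

### D. From Monotone Maps to Keys

**Lemma 5 (Encoding).** *Let $N\ge2$, let $f_1,\dots,f_T:[N]\to[N]$ be nondecreasing, let $s\ge\max\{9N,24\epsilon\}$, and put $n_0=(T+1)s$. There is an increasing sequence of $n_0$ integer keys in $[0,48n_0^3]$, called a block, with the following properties.*

*(a) For $j\le T$, chunk $j$ depends only on $f_j$. The first key and chunk $T+1$ depend on none of the maps.*

*(b) The optimum of the block is $T+1$ if $f_T\circ\dots\circ f_1(1)=1$, and is $T$ otherwise. The same holds for its core, obtained by deleting the last $2\epsilon+1$ keys.*

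*Proof.* Put $D=24n_0^2$ and $p_j=(j-1)s$, and let $f_{T+1}\equiv1$.

*Reference lines.* Let $F$ be continuous, with $F(0)=0$ and slope $D-3Nj$ on $[p_j,p_{j+1}]$. For $2\le j\le T+2$ and $x\in[N]$, let $G_{j,x}$ be the line through $(p_j,F(p_j))$ with slope $D-3Nj+2N-x$. For $0\le h\le s$, and whenever the indices are in range,

$$\begin{aligned}G_{j,x}(p_j+h)&=F(p_j+h)+(2N-x)\,h,\\ G_{j+1,x}(p_j+h)&=F(p_j+h)+(N+x)(s-h).\end{aligned}\tag{5}$$

All these slopes differ from $D$ by at most $3N(T+2)\le n_0$. So every reference line $G$ is increasing and satisfies

$$|G(i)-Di|\le3n_0^2=D/8\qquad(0\le i\le n_0+2\epsilon). \tag{6}$$

*Gates.* Each chunk $j\le T$ contains one *gate* for every $x\in[N]$. Chunk $T+1$ contains only gate $1$. To define gate $x$ of chunk $j$, put

$$\mu=2N-x,\qquad\nu=N+f_j(x),\qquad h=\Big\lfloor\frac{s\nu}{\mu+\nu}\Big\rfloor+1.$$

The gate has rank $g_{j,x}=p_j+h$ and key $G_{j+1,f_j(x)}(g_{j,x})$.

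Since $N<\nu\le2N$ and $N\le\mu<2N$, we have $s/3<h\le2s/3+1$. Moreover,

$$\frac{s\nu}{\mu-1+\nu}-\frac{s\nu}{\mu+\nu}\ge\frac{s\nu}{(2N+\nu)^2}\ge\frac{s}{9N}\ge1.$$

Therefore

$$\frac{s\nu}{\mu+\nu}<h\le\frac{s\nu}{\mu-1+\nu}. \tag{7}$$

Replacing $x$ by $x+1$ lowers $\mu$ by one and does not lower $\nu$. So (7) shows that $g_{j,x}$ is strictly increasing in $x$. It also gives $(\mu-1)h\le\nu(s-h)<\mu h$. By (5), for $j\ge2$ and $g=g_{j,x}$,

$$k_g<G_{j,x}(g),\qquad\text{and}\qquad k_g\ge G_{j,y}(g)\ \text{ for all }y>x. \tag{8}$$

*Pivots and fillers.* For $2\le j\le T+1$, the rank $p_j-2\epsilon$ is a *pivot*, with key $F(p_j)$. Every remaining rank $i$ is a *filler*, with key $D(i+e_i)$, where

$$e_i=\max\Big\{\tfrac12,\ \max_{2\le j\le T+1}\big(2\epsilon-\tfrac12|i-(p_j-2\epsilon)|\big)\Big\}\in\big[\tfrac12,\,2\epsilon-\tfrac12\big].$$

Set $e_i=0$ at gates and $e_i=2\epsilon$ at pivots. By (6), every key is within $D/8$ of $D(i+e_i)$.

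A rank with $e_i>1/2$ lies within distance $6\epsilon-2$ of some $p_j$. Every gate lies at distance at least $s/3-1\ge8\epsilon-1$ from every $p_j$. Hence $|e_{i+1}-e_i|\le1/2$ for all $i$, and consecutive keys increase by at least $D/4$. The keys are integers in the stated range, all gates lie in the core, and (a) holds.

By (6), every reference line satisfies both inequalities of (1) at fillers, the right one at gates, and the left one at pivots. It remains to check only $G(i)\le k_i$ at gates and $k_i\le G(i+2\epsilon)$ at pivots.

*The serial scan follows the maps.* Put $x_1=1$ and $x_{j+1}=f_j(x_j)$. Suppose that run $j\le T$ starts at gate $x_j$ of chunk $j$, or at rank $1$ if $j=1$. We claim that it ends just before gate $x_{j+1}$ of chunk $j+1$. If that gate does not exist, we claim that it reaches the end of the block.

The line $G^*=G_{j+1,x_{j+1}}$ fits the claimed run, by three checks.

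- A gate $x\ge x_j$ of chunk $j$ has $f_j(x)\ge x_{j+1}$. By (5), its key is on or above $G^*$.
- The only pivot in the run is $p_{j+1}-2\epsilon$, and its key equals $G^*(p_{j+1})$.
- The gates $x<x_{j+1}$ of chunk $j+1$ are on or above $G^*$, by (8).

Suppose the run could also include $c=g_{j+1,x_{j+1}}$, and put $a=g_{j,x_j}$. The run $[a,c]$ has more than $2s/3\ge2\epsilon+2$ ranks, so some $G$ fits it. Applying (1) at $a$, at the pivot and at $c$, and using (8), gives

$$G(a)\le G^*(a),\qquad G(p_{j+1})\ge G^*(p_{j+1}),\qquad G(c)<G^*(c).$$

This is impossible, because $G-G^*$ is affine and $a<p_{j+1}<c$. The claim follows.

If $x_{T+1}\ge2$, then run $T$ finishes the block. If $x_{T+1}=1$, one further run starts at the gate of chunk $T+1$, and $G_{T+2,1}$ fits it up to the end. The scan makes the same cuts on the core. This proves (b). ∎

**Remarks.** The block is close to evenly spaced: every gap lies between $D/4$ and $7D/4$. The hardness within a block therefore does not come from skew.

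### E. Lower Bounds for Arbitrary Protocols

**Lemma 6 (From Delay to Excess).** *Let a lookup tree have length $T$, width $N$ and $\lambda$-delay at least $R=r+1$. Suppose that*

$$\lambda\ge10,\qquad2^\lambda\ge128\,\lambda^2R^2T^2B,\qquad s\ge\max\{9N,24\epsilon\},\qquad w\ge6\log_2n. \tag{9}$$

*Then every $(r,B)$-protocol has excess at least $\frac1{10}\lfloor t/(T+1)\rfloor$.*

*Proof.* Let $q=\lfloor t/(T+1)\rfloor$, and assume $q\ge1$.

*The input.* Draw $q$ independent sets of tables, and let $V_i$ be the value of the tree on set $i$. Lemmas 4 and 5 turn set $i$ into a block. Both the block and its core have optimum $m_i=T+1-V_i$.

Put $K=48n_0^3$ and $\Gamma=(2\epsilon+3)K$. Translate block $i$ by $(i-1)\Gamma$ and concatenate the blocks. Any remaining workers receive consecutive integers starting at $q\Gamma$. These form a *tail* that needs one segment. All keys are below $(q+1)\Gamma\le240\epsilon n^4\le10n^5<2^w$.

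*Blocks are counted separately.* No feasible run contains both the last core key of a block and the first key after that block. Such a run would contain the last $2\epsilon+2$ keys of the block, which forces slope at least $1/K$. The prediction would then rise by at least $2\epsilon+2$ between the two consecutive keys on either side of the gap. But it can rise by at most $2\epsilon+1$ between consecutive keys.

Let $\hat m_i$ be one plus the number of output start points that exceed the first key of block $i$ and do not exceed its last core key. These two keys do not depend on the tables.

If the output is an $\epsilon$-PLA, then $\hat m_i\ge m_i$. By the previous paragraph, no segment serves two cores, or a core and the tail. More precisely, the segment serving the first key of a block, or of the tail, starts after the preceding core. The output thus has at least $\sum_i\hat m_i$ segments, plus one if there is a tail. Fitting the blocks separately uses $\sum_im_i$ segments, plus one if there is a tail. So the output has at least $\sum_i(\hat m_i-m_i)$ more segments than $\mathrm{OPT}$.

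*Small excess predicts a value.* Guess $V_i=1$ exactly when $\hat m_i\le T$. On a valid output, a wrong guess implies $\hat m_i\ge m_i+1$.

Suppose the excess is $E<q/10$. The expected number of correct guesses is at least $\frac23(q-E)>\frac35q$. Hence some guess $i$ is correct with probability greater than $3/5$. Fix the public randomness and the tables of all other blocks so that this remains true.

Now play the table game for block $i$. Player $u$ simulates the workers $j\le T$ of this block that have $u_j=u$, writing at most $TB$ bits per round. Every other worker has a fixed chunk, so all players can compute its messages and its output.

In one additional round, each player reports how many start points its workers contribute to $\hat m_i$, capped at $T$. This takes at most $T$ bits. The board now determines the guess, which contradicts Lemma 1 with $W=TB$. ∎

**Theorem 1 (Many Rounds).** *For every $\delta\in(0,1)$ there is a constant $C$ such that the following holds. If $s\ge\max\{(2rB)^C,24\epsilon\}$ and $w\ge6\log_2n$, then every $(r,B)$-protocol has excess at least*

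$$\frac1{10}\left\lfloor\frac{t}{C\,r\,(rB)^\delta}\right\rfloor.$$

*Proof.* For an integer $L\ge2$, put

$$\kappa=\Big\lceil\frac{16\log_2L}{\delta}\Big\rceil+14,\qquad\Lambda=\frac{L}{e(\kappa+1)}.$$

Since $\kappa$ grows logarithmically in $L$, we can fix $L=L(\delta)$ so that $\Lambda\ge2$ and $2L\le\Lambda^{1+\delta/3}$.

Let $R=r+1$ and $M=RB$. Let $d\ge1$ be the least integer with $\Lambda^d\ge RM^{\delta/2}$. We apply Lemma 6 to $P_d$ with $\lambda=\kappa d$.

*Delay.* Take $\theta=\kappa/(\kappa+1)$, so that $\theta^\lambda\ge e^{-d}$. By Lemma 2, the delay is at least $\lfloor\Lambda^d\rfloor\ge R$.

*Condition on $\lambda$.* We have $T\le L^{2d}$. Also $M\le L^{2d/\delta}$, because $M^{\delta/2}\le\Lambda^d\le L^d$. Hence

$$128R^2T^2B\le2^7M^2T^2\le2^7L^{8d/\delta}\le2^{\lambda/2}.$$

Since $\lambda\ge16$, we also have $\lambda^2\le2^{\lambda/2}$. This gives the first two conditions of (9).

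*Length and width.* Minimality of $d$ gives $\Lambda^d\le\Lambda RM^{\delta/2}$. Using $R\le M\le2rB$,

$$T+1\le(2L)^d\le\big(\Lambda RM^{\delta/2}\big)^{1+\delta/3}\le\Lambda^2RM^\delta\le4\Lambda^2r(rB)^\delta,$$

$$N\le2^{Ld}\le(\Lambda^d)^L\le(\Lambda M^2)^L.$$

Choose $C\ge4\Lambda^2$ so large that $9(\Lambda x^2)^L\le x^C$ for all $x\ge2$. Then $s\ge9N$, and Lemma 6 gives the theorem. ∎

**Corollary 1 (Exact Construction Is Almost Sequential).** *Fix $\gamma\in(0,1)$ and $a\ge1$. There is a constant $C'$ such that, for all large $t$, if $s\ge\max\{t^{C'},24\epsilon\}$ and $w\ge6\log_2n$, then every exact protocol with $B\le t^a$ uses more than $t^{1-\gamma}$ rounds.*

*Proof.* Suppose $r\le t^{1-\gamma}$. Apply Theorem 1 with $\delta=\gamma/(2a+2)$, and take $C'=C(a+2)$. Then $(2rB)^C\le s$, and $Cr(rB)^\delta\le Ct^{1-\gamma/2}\le t$ for large $t$. So the excess is positive. ∎

**Remarks.** The same parameters give a statement that does not involve keys. Suppose $t$ players each hold a nondecreasing map on $[t^{C'}]$ and broadcast $t^a$ bits per round. For large $t$, they need more than $t^{1-\gamma}$ rounds to evaluate the composition at $1$ with success probability $2/3$. To see this, pad the maps of Lemma 4 with identities and apply Lemma 1, using round $r+1$ to announce the answer.

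Theorem 1 restricts messages to a small power of the chunk size. With few rounds, this restriction can almost be removed.

**Theorem 2 (Few Rounds, Long Messages).** *Let*

$$\Delta=2^{r+1}\binom{r+1+\lceil\log_2s\rceil}{r+1}.$$

*Suppose that $s\ge24\epsilon$, $w\ge6\log_2n$ and*

$$B\le\frac{s}{10^4\,(r+1)^3\,\Delta^2\log_2^2s}.$$

*Then every $(r,B)$-protocol has excess at least $\frac1{10}\lfloor t/(\Delta+1)\rfloor$.*

*Proof.* Let $R=r+1$ and $\lambda=\lfloor\log_2(s/(18(R+1)))\rfloor$. Then $2^\lambda>s/(72R)$. Since $B\ge1$ and $\Delta\ge4$, the hypothesis forces $\lambda\ge10$.

By Lemma 3, the tree $Q_{R,\lambda}$ has delay at least $R$, length $T\le\Delta$ and width $N\le s/9$. Moreover,

$$128\lambda^2R^2T^2B\le\frac{128\,s}{10^4R}\le\frac{s}{72R}<2^\lambda.$$

Thus (9) holds, and Lemma 6 applies. ∎

**Remarks.** For fixed $r$ we have $\Delta=\Theta(\log^{r+1}s)$, which gives the corresponding row of Table I. For $r=o(\log s)$ we have $\Delta=s^{o(1)}$, because $\binom{R+m}{R}\le(e(1+m/R))^R$. So when $t\ge s^{\Omega(1)}$, an exact protocol with $o(\log s)$ rounds needs messages of $s^{1-o(1)}$ bits. Broadcasting entire chunks, with $B=sw$, solves the problem in one round.

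## IV. A Nearly Matching Protocol

We now show that grouping comes close to Theorem 1. The only difficulty is to extend a segment across chunk boundaries with short messages.

**Theorem 3 (Grouped Serial Scan).** *There is an absolute constant $C_0$ such that, whenever $B\ge C_0w$, some deterministic $(r,B)$-protocol has excess at most $C_0tw/r$. In particular, $O(tw)$ rounds suffice for an exact protocol.*

*Proof.* Assume $\epsilon<n$, since otherwise a fixed constant function is an optimal $\epsilon$-PLA. Note that $n\le2^w$.

*Finding one run.* Consider a group of consecutive workers and a publicly known start rank $a$. We find the longest feasible run that starts at $a$ and stays within the group.

For a slope $\alpha$, put $y_i=i-\alpha k_i$. A run is feasible with slope $\alpha$ exactly when $\max y_i-\min y_i\le2\epsilon$ on it. Equivalently, every pair $i<i'$ in the run satisfies

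$$\frac{i'-i-2\epsilon}{k_{i'}-k_i}\le\alpha\le\frac{i'-i+2\epsilon}{k_{i'}-k_i}.$$

Every feasible run therefore admits a slope in the public set $\mathcal S=\{x/y:x\in[3n],\ y\in[2^w]\}$, which has size $2^{O(w)}$.

A slope $\alpha\in\mathcal S$ can be tested in two rounds.

1. Each worker writes the pairs $(i,k_i)$ that maximize and minimize $y_i$ among its ranks $i\ge a$. This identifies the first chunk in which the range of the $y_i$, taken from rank $a$ onward, exceeds $2\epsilon$. If there is no such chunk, the run reaches the end of the group and the search stops.

2. The owner of that chunk writes the first violating rank $c$, and whether $y_c$ is too large or too small.

If $y_c-y_i>2\epsilon$ for some $i\in[a,c)$, then no slope at most $\alpha$ can cover $[a,c]$. In the other case, no slope at least $\alpha$ can cover it. Thus every slope on one known side of $\alpha$ does no better than $\alpha$.

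Binary search over $\mathcal S$, keeping the best tested slope, finds the longest run with $O(w)$ tests. One more round of extrema over that run determines an intercept.

*Scanning a group.* The owner of the current start runs the serial scan locally until the rest of its chunk is a feasible run. It announces the start of that run, and the group extends the run as above. The next start lies in a later chunk. So a group of $g$ workers completes its serial scan in at most $c_0gw$ rounds, for an absolute constant $c_0$, with $O(w)$-bit messages.

*Choosing the groups.* Let $g=\max\{1,\lfloor r/(c_0w)\rfloor\}$, and run all groups of at most $g$ workers concurrently. A group of one worker needs no communication.

As in [1], cutting an optimal segmentation at the group boundaries adds at most one segment per boundary, and each group is fitted optimally. The excess is at most $\lceil t/g\rceil-1\le2c_0tw/r$. ∎

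**Corollary 2 (The Trade-off for Short Messages).** *Let $n\to\infty$, with $6\log_2n\le w=O(\log n)$, $s\ge\max\{n^{\Omega(1)},24\epsilon\}$ and $C_0w\le B\le\log^{O(1)}n$. Suppose that $\log^{\omega(1)}n\le r\le n^{o(1)}$ and $t\ge r^{1+\Omega(1)}$. Then the least excess of an $(r,B)$-protocol is*

$$t\big/r^{\,1\pm o(1)}.$$

*Proof.* Since $w=r^{o(1)}$, Theorem 3 gives the upper bound. For every sufficiently small fixed $\delta>0$, we eventually have $s\ge(2rB)^C$ and $Cr(rB)^\delta\le r^{1+2\delta}\le t$. Theorem 1 then gives excess at least $t/(20r^{1+2\delta})$. ∎

**Takeaways.** In this range, multiplying the number of rounds by some factor divides the worst-case excess by about the same factor. Randomization and more elaborate summaries of the chunks gain at most $r^{o(1)}$ over grouping.

## V. Related Work

**Piecewise Linear Approximation.** O'Rourke [5] gave the linear-time optimal scan used by the PGM-Index [3]. Ferragina, Lillo and Vinciguerra [6] and Qin et al. [1] studied how many random keys a segment covers. Chen [7] and Chen and Zhang [8] obtained the exact asymptotic constants for optimal and anchored fitting. Lower bounds are also known for the encoding size of a PLA [18] and for the query cost of learned indexes [19]. These results concern the fitted model, while ours concern the communication needed to find it.

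**Rounds in Communication Complexity.** Nisan and Wigderson [9] proved the classical round lower bound for unrestricted pointer chasing. Lemma 1 follows the usual plan of showing that a short message says little about a table entry whose address is still unknown. Tree pointer jumping [10], pass elimination [11] and the linear programming bound of [12] apply to ordered problems, but their instances grow exponentially with the number of rounds. The search in Theorem 3 is a distributed form of prune-and-search for planar linear programming, as in [20].

**Monotone Programs and Recomputation.** A chain in Lemma 4 is a monotone branching program. Such programs, and their ability to evaluate formulas, were studied in [16], [17]. Erasing information by recomputing it is Bennett's idea [13]. Taking the left siblings along a root path as dependencies appears in the proofs of sequential work of Cohen and Pietrzak [14]. Their labels are long hash values. Labels of logarithmic length at logarithmically many levels would give a quasi-polynomial domain here, and Lemma 2 is what allows one-bit labels. The binomial recursion of Lemma 3 has the same shape as Griewank's checkpointing schedule [15].

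## VI. Conclusion

The bound of $t-1$ extra segments in [1] can be improved by communication, but only slowly. When chunks are polynomially larger than the communication, $r$ rounds of $B$ bits gain at most a factor $O(r(rB)^\delta)$ until the excess becomes constant. Grouping gains a factor $\Omega(r/w)$.

These are asymptotic, worst-case statements about data movement under a strict error bound. The hard inputs have about one segment per chunk, which is the regime where an additive loss of order $t$ matters. The results give no lower bound for random keys or for threads with unrestricted access to shared memory.

Two questions remain open. The first is whether the factor $(rB)^\delta$ can be replaced by a polylogarithmic one. The second is how the trade-off changes if the workers may use error $(1+\gamma)\epsilon$ while competing against the optimum for $\epsilon$.
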